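# No-Regret Learnability of Dynamic Stackelberg Games Without Resets Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic Stackelberg game, a leader commits to mixed strategies against a myopic follower while both players drive a Markovian state. The leader knows the whole game except for $p$ weights in the follower's linear utility. The known no-regret guarantee for this model assumes that the state is reset after every episode. We ask which games admit no-regret learning when it is not. We prove that this question is undecidable, already for games with three states, deterministic transitions and three features. No algorithm can even separate games with bounded regret from games in which every randomized learner has linear regret. The number three is sharp: for games with one nonabsorbing state and two features, it is decidable whether a deterministic anytime no-regret learner exists. We also show that a continuum of minimax rates occurs. Games with three states, three features, eight leader actions and five follower actions attain the rate $\Theta(T^\alpha)$ for every $\alpha\in(0,1)$, and the rate $\Theta(T/\log T)$. In these games, sublinear regret is impossible unless the horizon is known.

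## I. Introduction

A leader who does not know a follower's preferences can learn them by committing to strategies and watching the responses. Lauffer, Ghasemi, Hashemi, Savas and Topcu [1] introduced *dynamic Stackelberg games* (DSGs) to study this task when decisions have lasting effects. In their model, the leader knows the rewards and transitions, and the follower's utility is an unknown combination of $p$ known features. Each response confines the unknown weights to a smaller convex cone, the version space. They give an algorithm whose regret is sublinear in the number of episodes.

Episodes limit how long any effect can last. Consider the park rangers of [1]. A badly chosen patrol may waste this year's budget, which will be renewed. It may also let a poacher kill the last breeding animals. The rangers know which outcomes are permanent, but they do not know which patrols would provoke them. They can try a patrol that is harmless against every poacher consistent with their records. The response may show that a second patrol is harmless, and so on.

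It is well known that one irreversible gamble can make learning impossible. In other games, a chain of harmless experiments reveals all that the leader needs. Since the game is a finite table and the unknown is a fixed vector of low dimension, one would expect to be able to tell the two situations apart. We therefore ask: *given a DSG without resets, can the leader determine whether no-regret learning is possible, and which regret rates can occur?*

### A. Contributions

We show that learnability is undecidable with three features (Theorem 1). The proof separates the two extreme cases of bounded and linear regret. It therefore applies whether or not learners randomize or know the horizon. It also yields an undecidable question about the episodic model of [1] (Corollary 1).

The games in this proof are *absorbing*: they have only one state that can be left. For absorbing games we give an algorithm that has no regret whenever any deterministic anytime learner does (Proposition 1). We use it to prove that learnability is decidable with two features (Theorem 2).

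Finally, we determine the minimax regret of a family of small games up to constant factors (Theorem 3). Every exponent in $(0,1)$ occurs, and so does a sublinear rate with no polynomial saving. No anytime learner has sublinear regret in these games (Proposition 2).

### B. Related Work

Learning a commitment from best responses was studied in [2], [3]. Regret exponents that deteriorate with the dimension are known for Stackelberg games [4] and contextual principal-agent games [5]. Markov games with myopic followers are treated in [1], [6], [7]. These works concern repeated or episodic play. To our knowledge, the decidability of learnability has not been considered for any of these models.

Irreversible errors are the subject of safe exploration. Moldovan and Abbeel [8] show that deciding whether a safe policy exists is NP-hard, and Plaut et al. [9] obtain sublinear regret with the help of a mentor. Our algorithm uses the familiar idea of repeatedly enlarging a set of certified actions [10].

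The closest decision problem concerns Markov decision processes with finitely many possible environments, where almost-sure reachability is PSPACE-complete [11]. Planning becomes undecidable when a hidden state evolves over time [12]. In a DSG the state is observed and the hidden parameter never changes. Learnability can also be independent of the axioms of set theory [13], [14]. Those results involve infinite function classes, whereas our input is a finite table of rational numbers.

Finite partial monitoring games have only four minimax rates [15]. With infinitely many outcomes, every exponent in $[1/2,1]$ occurs up to subpolynomial factors [16]. Theorem 3 obtains every exponent in $(0,1)$, up to constants, from games of fixed size with noiseless responses.

Our reduction borrows two devices. One is Minsky's encoding of counters by prime powers [17]. The other is Monniaux's use of a parabola to keep a computation in convex position, from his work on polyhedral program invariants [18], [19]. There, the parabola carries a clock alongside the counters. We place the counters and the control state on the parabola itself, and we build a finite set of followers that defeats every randomized learner.

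### C. Organization

Section II defines the problem. Section III gives the algorithm. Section IV states and proves the three theorems, and Section V lists open questions. Proofs of Proposition 1 and of the lemmas are in the appendix.

## II. Problem Definition

A DSG is a tuple $(\mathcal S,\mathcal A,\mathcal B,r,u,P)$ with finite sets of states, leader actions and follower actions. One step proceeds as follows.

1. The leader observes the state $s$ and commits to a mixed strategy $x$ over the available actions.
2. The follower chooses an action $b$ that maximizes $\mathbb E_{a\sim x}[u(a,b)]$.
3. An action $a\sim x$ is drawn. The leader observes $a$ and $b$ and receives $r(s,a,b)$.
4. The next state is drawn from $P(s,a,b,\cdot)$.

Play starts at $s_1$ and lasts $T$ steps, with no reset. The leader knows everything except a parameter $\theta$ that determines $u$. We refer to $\theta$ as a follower.

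A *learner* chooses each mixed strategy from the history. In general it may use $T$ and a private random seed. It is *anytime* if it does not use $T$. It is *deterministic* if it does not use a seed, although it still commits to mixed strategies.

**Definition 1 (Regret).** Let $V_T(\theta)$ be the supremum of the expected total reward of a leader who knows $\theta$. The regret $R_T(\theta)$ of a learner is $V_T(\theta)$ minus its expected total reward against $\theta$. The minimax regret $R_T^*$ is the infimum of $\sup_\theta R_T(\theta)$ over all learners. A game is *learnable* if some deterministic anytime learner has $R_T(\theta)=o(T)$ for every $\theta$.

**Problem 1.** Given a DSG with rational data, decide whether it is learnable.

### A. Assumptions

We keep the three assumptions of [1].

**Assumption 1.** Rewards lie in $[0,1]$.

**Assumption 2.** Among its best responses, the follower selects one with the largest expected immediate reward for the leader. We resolve any remaining tie by a fixed, known order on $\mathcal B$.

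**Assumption 3.** We have $u(a,b)=\theta\cdot f(a,b)$, where $f:\mathcal A\times\mathcal B\to\mathbb R^p$ is known and $\theta$ lies on the unit sphere $\mathbb S\subset\mathbb R^p$.

Positive scaling of $\theta$ does not change any response, so we often specify followers by unnormalized vectors.

### B. The Best Strategy in Hindsight

Following the terminology of [20], we call a DSG *absorbing* if every state other than $s_1$ is never left and pays a constant reward. We call $s_1$, and the steps spent there, *live*.

For a mixed strategy $x$ at $s_1$, we write:

- $\varphi_\theta(x)$ for the follower's response;
- $\bar r(x,\theta)$ for the expected immediate reward;
- $\delta(x,\theta)$ for the probability of absorption.

The *worth* $W(x,\theta)$ is the long-run average reward from repeating $x$. It equals $\bar r(x,\theta)$ if $\delta(x,\theta)=0$. Otherwise it is the expected reward of the next state, conditioned on absorption. With $\sup\emptyset=0$, define

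$$g(\theta)=\max\Big\{\sup_x W(x,\theta),\ \inf_{\eta>0}\ \sup_{x:\,\delta(x,\theta)\le\eta}\bar r(x,\theta)\Big\}.$$

Let $\bar r_t,\delta_t,W_t$ denote these quantities for the strategy played at step $t$.

**Lemma 1.** *In an absorbing DSG, $V_T(\theta)=Tg(\theta)+o(T)$. Every learner satisfies*

$$R_T(\theta)=\mathbb E\sum_{\text{live }t\le T}\big(g(\theta)-\bar r_t\big)+\mathbb E\sum_{\text{live }t\le T}(T-t)\,\delta_t\big(g(\theta)-W_t\big)+o(T).\tag{1}$$

*The first expectation is at least $-o(T)$, and every term of the second sum is nonnegative.*

## III. The Algorithm

Throughout this section the game is absorbing. Equation (1) identifies the strategies that an anytime learner can afford to play. We call $x$ *safe* for $\theta$ if $\delta(x,\theta)=0$ or $W(x,\theta)=g(\theta)$. It is safe on a set of followers if it is safe for each of them.

Playing $x$ against $\theta$ reveals the *cell*

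$$C(x,\theta)=\{\theta'\in\mathbb S:\varphi_{\theta'}(x)=\varphi_\theta(x)\}.$$

A sequence $x_1,\dots,x_k$ with $k\ge1$ is a *safe sequence* for $\theta$ if each $x_j$ is safe on $\bigcap_{i<j}C(x_i,\theta)$. In particular, $x_1$ must be safe on $\mathbb S$. The version space of the sequence is $\bigcap_{i\le k}C(x_i,\theta)$, and its worth is $W(x_k,\theta)$.

A set $Q$ of mixed strategies is *sufficient* if, for every $\theta$ and every $\eta>0$, some safe sequence for $\theta$ with entries in $Q$ has worth greater than $g(\theta)-\eta$.

> **Algorithm 1.** The input is a countable sufficient set $Q$.
>
> List $Q$ as $y_1,y_2,\dots$ so that each element appears infinitely often and $y_1$ is safe on $\mathbb S$. Set $\Theta\leftarrow\mathbb S$. At each live step $t$:
>
> 1. If $t=j^2$ and $y_j$ is safe on $\Theta$, play $y_j$.
> 2. Otherwise play the *incumbent*, which is the earliest strategy of largest worth among those played so far.
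> 3. Intersect $\Theta$ with the revealed cell.

The leader can compute the worth of a strategy once the response to it has been observed, so step 2 is well defined.

**Proposition 1.** *An absorbing DSG is learnable if and only if it has a countable sufficient set. Given such a set, Algorithm 1 has $R_T(\theta)=o(T)$ for every $\theta$.*

## IV. Regret Analysis

Two disjoint sets of integers are *recursively inseparable* if no decidable set contains one and avoids the other.

**Theorem 1.** *There is a computable sequence $G_0,G_1,\dots$ of absorbing DSGs with rational data, three states, deterministic transitions, $p=3$ and common action sets, together with recursively inseparable sets $I_{\rm acc}$ and $I_{\rm rej}$, such that the following hold.*

*(a) If $i\in I_{\rm acc}$, some deterministic anytime learner in $G_i$ has $\sup_{T,\theta}R_T(\theta)<\infty$.*

*(b) If $i\in I_{\rm rej}$, there is a finite set $K$ of followers such that, for every $T$, every learner in $G_i$ has*

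$$\max_{\theta\in K}R_T(\theta)\ge\frac{T}{2|K|}.$$

*Consequently, Problem 1 is undecidable. So is each of the properties $R_T^*=O(1)$, $R_T^*=O(\sqrt T)$ and $R_T^*=o(T)$.*

**Theorem 2.** *Problem 1 is decidable for absorbing DSGs with $p=2$, with any numbers of states and actions.*

**Theorem 3.** *For every $\alpha\in(0,1)$, there is an absorbing DSG with three states, eight leader actions, five follower actions and $p=3$ for which $R_T^*=\Theta(T^\alpha)$. There is also a game of the same size for which $R_T^*=\Theta(T/\log T)$.*

**Remark 1.** Planning is trivial in the games of Theorems 1 and 3. Two pure actions suffice, and one bit of information about $\theta$ tells the leader which to play. The difficulty lies entirely in exploring safely.

### A. Proof Outline

Each response certifies a linear inequality about $\theta$. We design strategies that are harmless once certain inequalities are known, and whose responses certify a new one. Such strategies act as inference rules.

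With three features, $\theta$ can be read as a quadratic polynomial. The inequalities then say that this polynomial is negative at given points. We use these points to encode configurations of a counter machine. If the machine accepts, the leader can carry out a finite derivation without risk.

If the machine rejects, we must also exclude learners that mix rules or take small risks. We list finitely many underivable statements (Lemma 2). To each we assign a follower whose polynomial is positive only near the corresponding point. Any strategy that distinguishes among these followers is fatal against one of them (Lemma 3).

With two features, version spaces are essentially arcs. Everything that can ever be learned safely is then described by finitely many real numbers, and Tarski's decision procedure applies (Lemma 4).

For Theorem 3, a single inference rule certifies a sequence of ways to leave the live state. Each is slower and less risky than the last. Lemma 5 shows that this tradeoff cannot be bypassed.

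### B. A Common Template

The games of Theorems 1 and 3 have a live state and two absorbing states $\top$ and $\bot$, which pay $1$ and $0$ per step. The follower has three kinds of action.

| Follower's action | Leader's reward at $s_1$ | Next state |
|---|---|---|
| yield | $1$ | $\top$ |
| wait | $1/2$ | $s_1$, unless stated otherwise |
| one of several strikes | $0$ | $\bot$ |

Waiting has feature vector zero, and so does every pair $(a,b)$ whose features we do not specify. Let $Y(x)=\sum_a x_a f(a,\text{yield})$, and define $S_l(x)$ in the same way for strike $l$. By Assumption 2,

$$\begin{aligned}\theta\text{ yields}&\iff\theta\cdot Y(x)\ge\max\{0,\ \max_l\theta\cdot S_l(x)\},\\ \theta\text{ strikes}&\iff\max_l\theta\cdot S_l(x)>\max\{0,\ \theta\cdot Y(x)\}.\end{aligned}\tag{2}$$

In particular, if $\theta$ waits, then $\theta\cdot Y(x)<0$.

For lower bounds we use the *reference run* of a learner, which is its play against a fictitious follower who always waits. We couple this run with the plays against the members of a set $K$ by using the same seed and the same randomness for action draws. All these plays coincide as long as every member of $K$ waits.

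### C. Proof of Theorem 1

**The machine.** A two-counter machine has finitely many control states, including a start state $q_0$ and halting states $q_{\rm acc}$ and $q_{\rm rej}$. We name its counters $2$ and $3$. Each nonhalting state $q$ carries one of two instructions:

- increment counter $c$ and go to $q'$;
- if counter $c$ is zero, go to $q'$, and otherwise decrement it and go to $q''$.

Two-counter machines simulate Turing machines under a computable encoding of the input in one counter [17]. The sets of programs that output $0$ and $1$, respectively, on their own index are recursively inseparable [21]. We may therefore fix one machine for which

$$I_{\rm acc}=\{i:\text{it accepts from counters }(i,0)\},\qquad I_{\rm rej}=\{i:\text{it rejects from counters }(i,0)\}$$

are recursively inseparable.

**The inference rules.** The *code* of counter values $(j,k)$ is $z=2^{-j}3^{-k}$. A *fact* is an expression $q(z)$ with $z>0$. Its *predicate* $q$ is a control state or one of three auxiliary symbols $N,Z_2,Z_3$. We call $N(z)$ true if $z$ is a code. We call $Z_c(z)$ true if $z$ is a code in which counter $c$ is zero.

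The axioms are $N(1)$, $Z_2(1)$ and $Z_3(1)$. Five rules do not depend on the instructions:

$$N(z)\Leftarrow N(2z),\qquad N(z)\Leftarrow N(3z),\qquad q_{\rm acc}(z)\Leftarrow N(z),$$

$$Z_2(z)\Leftarrow Z_2(3z),\qquad Z_3(z)\Leftarrow Z_3(2z).$$

An increment contributes the rule $q(z)\Leftarrow q'(z/c)$. A test contributes the two rules

$$q(z)\Leftarrow Z_c(z),\ q'(z)\qquad\text{and}\qquad q(z)\Leftarrow N(cz),\ q''(cz).$$

Thus every rule has a conclusion $q(z)$ and one or two premises of the form $q^l(\lambda_l z)$. The *goal* for input $i$ is the fact $q_0(2^{-i})$.

**Lemma 2.** *(a) If $i\in I_{\rm acc}$, there is a finite list of facts with arguments in $(0,1]$ that ends with the goal. Each fact in it is an axiom or follows by a rule from earlier facts.*

*(b) If $i\in I_{\rm rej}$, there is a finite list $q_1(z_1),\dots,q_J(z_J)$ with $0<z_j<9$ that contains the goal and no axiom. Whenever $z_j<3$, every rule instance with conclusion $q_j(z_j)$ has a premise that occurs earlier in the list.*

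**The game.** Assign distinct multiples $o_q$ of $20$ to the predicates, and define the affine maps

$$\Phi_q(y,h)=\big(1,\ o_q+y,\ o_q^2+2o_qy+h\big).$$

Then $\Phi_q(z,z^2)=(1,X,X^2)$ for $X=o_q+z$. Let $D=\{(y,h):0\le h\le y\le1\}$. This triangle contains $(z,z^2)$ for every $z\in[0,1]$. Put $\gamma=\Phi_{q_0}(2^{-i},4^{-i})$.

The game $G_i$ follows the template and has these leader actions.

- For each axiom $q(1)$, there is an action with yield feature $\Phi_q(1,1)$.
- For each rule $\rho$ with conclusion predicate $q$, there is an action for each vertex $(y,h)$ of $D$. Its yield feature is $\Phi_q(y,h)$. The follower has a separate strike $(\rho,l)$ for each premise $q^l(\lambda_lz)$ of $\rho$. The feature of this action for that strike is $\Phi_{q^l}(\lambda_ly,\lambda_l^2h)$.
- The action $a_+$ has yield feature $\gamma$, and feature $-\gamma$ for a strike of its own.
- The action $a_-$ has yield feature $0$, and feature $\gamma$ for a strike of its own.

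Only $\gamma$ depends on $i$. By (2), the follower yields to $a_+$ if $\theta\cdot\gamma\ge0$, and to $a_-$ if $\theta\cdot\gamma\le0$. Hence $V_T(\theta)=T$ for all $\theta$.

Suppose that $x$ puts total weight $\mu_\rho>0$ on the three actions of rule $\rho$. Let $(y_\rho,h_\rho)\in D$ be the corresponding average of the vertices. Since the maps are affine, this rule contributes $\mu_\rho\Phi_q(y_\rho,h_\rho)$ to $Y(x)$, and

$$S_{(\rho,l)}(x)=\mu_\rho\,\Phi_{q^l}(\lambda_ly_\rho,\lambda_l^2h_\rho).\tag{3}$$

**Lemma 3.** *If $i\in I_{\rm rej}$, there is a finite nonempty set $K$ of followers such that, for every mixed strategy in $G_i$, either all members of $K$ wait or some member strikes.*

*Proof of Theorem 1.* (a) The learner works through the list of Lemma 2(a). For an axiom, it plays the corresponding action. For a fact $q(z)$ derived by rule $\rho$, it plays the mixture of the actions of $\rho$ with $(y_\rho,h_\rho)=(z,z^2)$.

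We claim that the follower never strikes, and that waiting at the step for $q(z)$ implies $\theta\cdot\Phi_q(z,z^2)<0$. Suppose that the follower has waited at all earlier steps. By induction and (3), the strikes of the current rule have negative utility. All other strikes have utility zero. Both claims now follow from (2).

If the follower waits throughout the list, then $\theta\cdot\gamma<0$. The learner next plays $a_-$, and the follower yields. In every case the regret is at most half the length of the list.

(b) Take $K$ from Lemma 3, and fix an outcome of the reference run. If no strategy in the first $T$ steps is struck by a member of $K$, all members wait throughout and the total reward is $T/2$. Otherwise, consider the first such strategy. All members have waited until then, so against a member that strikes it, the total reward is at most $T/2$.

For every outcome, the leader therefore falls short of $T$ by at least $T/2$ against some member of $K$. Shortfalls are nonnegative, so taking expectations gives $\sum_{\theta\in K}R_T(\theta)\ge T/2$.

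Learnability and the three listed properties of $R_T^*$ all hold in case (a) and fail in case (b). A decision procedure for any of them would separate $I_{\rm acc}$ from $I_{\rm rej}$. ∎

The construction also applies to the episodic model of [1]. Unroll a DSG into $H$ layers and reset it after each episode. The unrolled $G_i$ always admits regret at most $H$: try $a_+$, and switch to $a_-$ if it fails. One may ask whether this dependence on $H$ can be removed.

**Corollary 1.** *It is undecidable whether the episodic versions of a given DSG with $p=3$ have minimax regret bounded uniformly in the length and the number of episodes.*

*Proof.* If $i\in I_{\rm acc}$, continue the derivation across episodes. Once the follower yields to a strategy, repeat that strategy in all later episodes. The bound in (a) is unchanged. If $i\in I_{\rm rej}$, the first episode alone costs at least $H/(2|K|)$ against some follower, and later episodes have nonnegative regret. ∎

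### D. Proof of Theorem 2

We use Tarski's theorem [22]: the first-order theory of the ordered field of real numbers is decidable, and the sets definable in it are semialgebraic. In particular, a definable subset of the circle is a finite union of points and arcs.

Call $x$ *robust* at $\theta$ if $\theta$ lies in the interior of $C(x,\theta)$ relative to $\mathbb S$. Let $E$ be the set of followers $\theta$ that have safe sequences of worth arbitrarily close to $g(\theta)$. Define $E^\circ\subseteq E$ in the same way, using only sequences whose entries are all robust at $\theta$.

These definitions quantify over sequences of unbounded length. With two features, that quantifier can be removed.

**Lemma 4.** *If $p=2$, first-order formulas defining $E$ and $E^\circ$ can be computed from the game.*

*Proof of Theorem 2.* We show that the game is learnable if and only if

$$E=\mathbb S\quad\text{and}\quad\mathbb S\setminus E^\circ\text{ is finite}.\tag{4}$$

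A definable subset of the circle is finite exactly when its interior is empty. Condition (4) is therefore a first-order sentence by Lemma 4, and it can be decided.

Suppose that the game is learnable. Proposition 1 gives a countable sufficient set $Q$, so $E=\mathbb S$. Each strategy fails to be robust at only finitely many points, namely the boundary points of its cells. Hence $\mathbb S\setminus E^\circ$ is countable. It is also definable, so it is finite.

Conversely, assume (4). For rational $c$, let $U_c$ be the set of followers that have a robust safe sequence of worth greater than $c$. Such a sequence for $\theta$ receives the same responses throughout an open neighborhood of $\theta$. It is a robust safe sequence of the same worth for every follower in that neighborhood. Since the circle is second countable, countably many of these neighborhoods cover $U_c$.

Collect the entries of the corresponding sequences over all rational $c$. For each of the finitely many followers outside $E^\circ$, add the entries of countably many safe sequences whose worths tend to $g(\theta)$. The resulting set is countable and sufficient, so Proposition 1 applies. ∎

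### E. Proof of Theorem 3

Let $\mathbf 1=(1,1,1)$, and let $e_1,e_2,e_3$ be the standard basis. Put $\lambda=2^{-(1-\alpha)/\alpha}$ and $c_j=3-1/(j+1)$. We treat two cases together.

| Case | $M(y_1,y_2,y_3)$ | $v^k=M^k\mathbf 1$ | $d_j$ |
|---|---|---|---|
| power | $(y_1,\ 2y_2,\ \lambda y_3)$ | $(1,\ 2^k,\ \lambda^k)$ | $c_j\lambda^{-j}$ |
| logarithmic | $(y_1+y_3,\ 2y_2,\ y_3)$ | $(k+1,\ 2^k,\ 1)$ | $j+c_j$ |

The cone $\Gamma=\{y\in\mathbb R^3_{\ge0}:y_1\le y_2\}$ is generated by $(1,1,0)$, $e_2$ and $e_3$. It contains every $v^k$.

The game follows the template, with three strikes and the following features.

| Leader's action | yield | strike 1 | strike 2 | strike 3 |
|---|---|---|---|---|
| seed | $\mathbf 1$ | $0$ | $0$ | $0$ |
| step $y$, for each generator $y$ of $\Gamma$ | $My$ | $y$ | $0$ | $0$ |
| exit $l$, for $l=1,2,3$ | $\mathbf 1$ | $0$ | $e_l$ | $0$ |
| bet | $e_1$ | $0$ | $0$ | $-e_1$ |

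When the follower waits, exit 1 leads to $\top$, exit 3 leads to $\bot$, and all other actions leave the state live. For a mixed strategy, let $w=(w_1,w_2,w_3)$ be its weights on the exits.

**Lemma 5.** *For each $k\ge0$ there is a set $K_k$ of $k+2$ followers, containing $-\mathbf 1$, with the following property. For every mixed strategy, either some member of $K_k$ strikes, or all members wait and*

$$w_1\le3\cdot2^{-k}+d_kw_3.\tag{5}$$

*Proof of Theorem 3.* An informed leader reaches $\top$ in one step, by betting if $\theta_1\ge0$ and by playing exit 1 otherwise. Hence $T-\frac12\le V_T(\theta)\le T$.

*Upper bound.* Fix $k$. The learner first plays the seed. It then plays mixtures of the step actions with $S_1(x)$ proportional to $v^0,\dots,v^{k-1}$, in that order. Finally, it repeats the mixture of exits with $w$ proportional to $v^k$.

Waiting at the seed shows that $\theta\cdot v^0<0$. If $\theta\cdot v^j<0$, the step for $v^j$ is not struck, and waiting there shows that $\theta\cdot v^{j+1}<0$. The final mixture is therefore not struck either.

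A yield at any time leads to $\top$. If the follower waits at the final mixture, absorption takes at most $1+2^k$ further steps in expectation. It ends in $\bot$ with probability at most $v^k_3/v^k_1$. Thus

$$R_T^*\le k+2+2^k+T\,v^k_3/v^k_1.$$

In the power case, $k=\lceil\alpha\log_2T\rceil$ gives $O(T^\alpha)$. In the logarithmic case, $k=\lceil\frac12\log_2T\rceil$ gives $O(T/\log T)$.

*Lower bound.* Fix a learner. Let $L$ be the largest value, over $\theta\in K_k$, of $T$ minus the expected total reward. Stop the reference run at the first of four events:

- $A$: the learner selects a strategy that some member of $K_k$ strikes, in which case we stop before that step is carried out;
- $B_\top$: the state becomes $\top$;
- $B_\bot$: the state becomes $\bot$;
- $B_0$: all $T$ steps end with the state still live.

Let $\tau$ be the number of completed steps. On $A$, some member of $K_k$ holds the total reward to at most $T/2$. On $B_\bot\cup B_0$, every member does. Each completed step pays $1/2$ against every member. Therefore

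$$\Pr(A)\le\frac{2(k+2)L}{T},\qquad\Pr(B_\bot\cup B_0)\le\frac{2L}{T},\qquad\mathbb E\tau\le2L.$$

A completed step enters $\top$ with conditional probability $w_1$, and $\bot$ with conditional probability $w_3$. Summing (5) over completed steps and taking expectations gives

$$\Pr(B_\top)\le3\cdot2^{-k}\,\mathbb E\tau+d_k\Pr(B_\bot).$$

The four probabilities sum to one, so

$$1\le L\Big(6\cdot2^{-k}+\frac{2k+6+2d_k}{T}\Big).$$

In the power case, take $k=\lceil\alpha\log_2T\rceil$. Then $d_k\le3\lambda^{-1}T^{1-\alpha}$, and $L=\Omega(T^\alpha)$. In the logarithmic case, take $k=\lceil\log_2T\rceil$, which gives $L=\Omega(T/\log T)$. The learner's worst-case regret is at least $L-\frac12$. ∎

### F. Anytime Learning

In the episodic model, the doubling trick removes the need to know the horizon [1]. Without resets, no such conversion exists.

**Proposition 2.** *In the games of Theorem 3, no anytime learner, even a randomized one, has $R_T(\theta)=o(T)$ for every $\theta$.*

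*Proof.* Such a learner enters $\bot$ with probability zero against every follower. Hence, for each $k$, its reference run almost surely contains no live step that a member of $K_k$ would strike. The reference run is then its play against $-\mathbf 1$, so almost surely $w_3=0$ at every live step. Applying (5) for all $k$ gives $w_1=0$ as well. Against $-\mathbf 1$, the state stays live forever and the regret is at least $(T-1)/2$, a contradiction. ∎

## V. Conclusions

Without resets, the version space of a DSG can carry out an arbitrary computation. Three features make it undecidable whether the leader can learn without regret. For absorbing games with two features, the question is decidable. When sublinear minimax regret is possible, its exponent can be any number in $(0,1)$, and attaining it may require knowledge of the horizon.

### A. Future Work

*a) Two features in general games.* Theorem 2 concerns absorbing games and deterministic anytime learners. We do not know whether it extends to arbitrary state graphs, or to the criterion $R_T^*=o(T)$.

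*b) Slower rates.* We do not know whether sublinear minimax regret can be closer to linear than $T/\log T$.

*c) Other response models.* Our constructions use exact best responses and the tie-breaking rule of Assumption 2. It would be useful to know which forms of response noise restore decidability.

## References

[1] N. Lauffer, M. Ghasemi, A. Hashemi, Y. Savas, and U. Topcu, "No-regret learning in dynamic Stackelberg games," arXiv:2202.04786, 2022.

[2] J. Letchford, V. Conitzer, and K. Munagala, "Learning and approximating the optimal strategy to commit to," *SAGT*, 2009.

[3] B. Peng, W. Shen, P. Tang, and S. Zuo, "Learning optimal strategies to commit to," *AAAI*, 2019.

[4] G. Zhao, B. Zhu, J. Jiao, and M. I. Jordan, "Online learning in Stackelberg games with an omniscient follower," arXiv:2301.11518, 2023.

[5] Y. Feng, M. Ma, B. Peng, and Z. Wan, "Contextual search in principal-agent games: The curse of degeneracy," arXiv:2510.18567, 2025.

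[6] H. Zhong, Z. Yang, Z. Wang, and M. I. Jordan, "Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers?" arXiv:2112.13521, 2021.

[7] S. Chen, M. Wang, and Z. Yang, "Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks," arXiv:2307.14085, 2023.

[8] T. M. Moldovan and P. Abbeel, "Safe exploration in Markov decision processes," *ICML*, 2012.

[9] B. Plaut et al., "Safe learning under irreversible dynamics via asking for help," arXiv:2502.14043, 2025.

[10] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[11] M. van der Vegt, N. Jansen, and S. Junges, "Robust almost-sure reachability in multi-environment MDPs," arXiv:2301.11296, 2023.

[12] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

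[13] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability can be undecidable," *Nature Machine Intelligence*, vol. 1, 2019.

[14] S. Hanneke and L. Yang, "Bandit learnability can be undecidable," *COLT*, 2023.

[15] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Mathematics of Operations Research*, vol. 39, 2014.

[16] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," *COLT*, 2022.

[17] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] D. Monniaux, "On the decidability of the existence of polyhedral invariants in transition systems," arXiv:1709.04382, 2017.

[19] D. Monniaux, "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146, 2026.

[20] E. Kohlberg, "Repeated games with absorbing states," *Annals of Statistics*, vol. 2, 1974.

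[21] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## Appendix

### Proof of Lemma 1

Write $g=g(\theta)$. Charge all steps after absorption to the live step at which absorption occurs. This shows that $Tg$ minus the expected total reward equals the sum of the two expectations in (1). The terms of the second sum are nonnegative because $W_t\le g$.

Let $m(\eta)=\sup\{\bar r(x,\theta):\delta(x,\theta)\le\eta\}$. Since $\mathbb E\sum_{\text{live }t}\delta_t\le1$, the expected number of live steps with $\delta_t>\eta$ is at most $1/\eta$. The first expectation in (1) is therefore at least

$$-T\max\{m(\eta)-g,\,0\}-1/\eta.$$

With $\eta=T^{-1/2}$, this is $-o(T)$, uniformly over the leader's strategies. Hence $V_T(\theta)\le Tg+o(T)$.

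For the reverse inequality, repeating $x$ earns $TW(x,\theta)+O(1)$. Also, if $m_0=\inf_\eta m(\eta)$ is positive, there is an $x$ with $\delta(x,\theta)\le T^{-2}$ and $\bar r(x,\theta)\ge m_0-1/T$. Repeating it keeps the state live with probability at least $1-1/T$ and earns at least $m_0T-2$. Thus $V_T(\theta)\ge Tg-o(T)$, and (1) follows. ∎

### Proof of Proposition 1

Suppose that a deterministic anytime learner has regret $o(T)$ against every follower. There are countably many finite histories of states and realized actions, so the set $Q$ of strategies that it can select is countable.

Fix $\theta$ and a live history that has positive probability against $\theta$. Let $x_1,\dots,x_{k-1}$ be the strategies played in it, and let $x_k$ be the next one. The history has the same probability against every $\theta'\in\bigcap_{i<k}C(x_i,\theta)$. If $x_k$ were unsafe for such a $\theta'$, Lemma 1 would give $R_T(\theta')=\Omega(T)$. Hence every such sequence $x_1,\dots,x_k$ is a safe sequence for $\theta$.

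Suppose that all these sequences had worth at most $g(\theta)-\eta$ for some $\eta>0$. Safety would then force $\delta_t=0$, and so $\bar r_t\le g(\theta)-\eta$, at every step. The regret would be linear. Thus $Q$ is sufficient.

Conversely, run Algorithm 1 against $\theta$ with a countable sufficient set. Since $\theta\in\Theta$ at all times, every strategy played is safe for $\theta$. The second sum in (1) therefore vanishes. While the state is live, the algorithm follows a fixed infinite sequence of strategies determined by $\theta$.

If some incumbent in this sequence has $\delta>0$, its worth is $g(\theta)$ and it is never replaced. The expected number of live steps is then finite, and (1) is $o(T)$.

Otherwise, fix $\eta>0$ and a safe sequence $x_1,\dots,x_k$ for $\theta$, with entries in $Q$ and worth greater than $g(\theta)-\eta$. Once $x_1,\dots,x_{j-1}$ have been played, $x_j$ is safe on $\Theta$ and is played at its next appearance in the list. After finitely many steps, every incumbent therefore has $\bar r=W>g(\theta)-\eta$. At most $\sqrt T$ steps are squares, so (1) is at most $\eta T+o(T)$. Since $\eta$ was arbitrary, the regret is $o(T)$. ∎

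### Proof of Lemma 2

(a) Every true auxiliary fact has a finite derivation from the axioms that uses only codes. List the derivations of the auxiliary facts needed by the accepting run. Then list the configurations of the run in reverse order. The accepting configuration follows from its fact $N(z)$. Each other configuration follows from its successor and, in the case of a test, from one true auxiliary fact.

(b) Consider each test of a counter $c$ that the rejecting run performs, and let $z$ be the current code. Select $N(cz)$ if the counter is zero, and $Z_c(z)$ otherwise. Each selected fact is false and has argument at most $3$.

Close this set under the following operation: for a fact with argument below $3$, add the premises of all rule instances that conclude it. The auxiliary rules have one premise each and preserve truth, so all added facts are false. Each addition multiplies the argument by $2$ or $3$. The closure is therefore finite, and its arguments are below $9$. It contains no axiom, because the axioms are true.

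List the closure in decreasing order of argument, followed by the configurations of the run in reverse order. The required property holds for auxiliary facts by construction. No rule concludes the rejecting configuration. For every other configuration, the rule that matches the executed step has the successor configuration as a premise. For a test, the other rule has the selected false fact as a premise. ∎

### Proof of Lemma 3

Take the list from Lemma 2(b). Choose numbers

$$\tfrac14\ge\eta_1>\eta_2>\dots>\eta_J>0$$

such that $\eta_1<(1/z_j-1)^2$ whenever $z_j\ne1$. Define $\theta^j\in\mathbb R^3$ by the polynomial identity

$$\theta^j\cdot(1,X,X^2)=\eta_j-\Big(\frac{X-o_{q_j}}{z_j}-1\Big)^2.$$

Let $\theta^0=(-1,0,0)$ and $K=\{\theta^0,\theta^1,\dots,\theta^J\}$. Note that $\theta^0\cdot\Phi_q(y,h)=-1$ for all $q,y,h$.

We have $\Phi_q(y,h)=(1,X,X^2)+(0,0,h-y^2)$ for $X=o_q+y$. Hence, for $j\ge1$,

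$$\theta^j\cdot\Phi_q(y,h)=\eta_j-\frac{(o_q-o_{q_j}+y-z_j)^2+h-y^2}{z_j^2}.$$

In particular, for all real $y$ and $h$,

$$\theta^j\cdot\Phi_{q_j}(y,h)=\eta_j-1+\frac{2y}{z_j}-\frac{h}{z_j^2}.\tag{6}$$

For $(y,h)\in D$, the number $\theta^j\cdot\Phi_q(y,h)$ is negative in each of the following situations.

- **(i)** $q\ne q_j$. Here $|o_q-o_{q_j}+y-z_j|\ge11$ and $h-y^2\ge-1$, so the number is at most $\frac14-\frac{120}{81}$.
- **(ii)** $q=q_j$ and $z_j\ge3$. By (6), it is at most $\frac14-1+\frac23$.
- **(iii)** $q=q_j$, $(y,h)=(1,1)$, and $q(1)$ is an axiom. The list contains no axiom, so $z_j\ne1$. The number equals $\eta_j-(1/z_j-1)^2$.

Fix a mixed strategy $x$. Call $j\ge1$ *exposed* if some rule $\rho$ with $\mu_\rho>0$ and conclusion predicate $q$ satisfies $\theta^j\cdot\Phi_q(y_\rho,h_\rho)\ge0$. If $j$ is not exposed, every rule of positive weight contributes a negative amount to $\theta^j\cdot Y(x)$. By (i) and (iii), so does every axiom of positive weight. We distinguish four cases.

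*Case 1: $x$ puts positive weight on $a_+$.* The strike belonging to $a_+$ has positive utility for $\theta^0$, while $\theta^0\cdot Y(x)<0$. So $\theta^0$ strikes.

*Case 2: $x$ puts no weight on $a_+$, and some index is exposed.* Let $j$ be the least exposed index, and let $\rho$ be a rule that exposes it. By (i) and (ii), the conclusion predicate of $\rho$ is $q_j$, and $z_j<3$. Lemma 2(b) gives a premise $l$ of $\rho$ and an index $k<j$ such that $q^l=q_k$ and $z_k=\lambda_lz_j$. By (6),

$$\theta^k\cdot\Phi_{q_k}(\lambda_ly_\rho,\lambda_l^2h_\rho)=\theta^j\cdot\Phi_{q_j}(y_\rho,h_\rho)+\eta_k-\eta_j>0.$$

By (3), the strike $(\rho,l)$ has positive utility for $\theta^k$. Since $k$ is not exposed, $\theta^k\cdot Y(x)\le0$. So $\theta^k$ strikes.

*Case 3: $x$ puts no weight on $a_+$, no index is exposed, and $a_-$ has positive weight.* Let $j$ be the index of the goal. Then $\theta^j\cdot\gamma=\eta_j>0$, so the strike belonging to $a_-$ has positive utility. Also $\theta^j\cdot Y(x)\le0$. So $\theta^j$ strikes.

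*Case 4: $x$ uses only axioms and rules, and no index is exposed.* Then $\theta\cdot Y(x)<0$ for every $\theta\in K$, so no member yields. Either all members wait or some member strikes. ∎

### Proof of Lemma 4

The relation $\varphi_\theta(x)=b$ is a Boolean combination of polynomial inequalities with rational coefficients. Hence $\bar r$, $\delta$, $W$, $g$, cells, safety and robustness are all effectively first-order definable.

Fix $\theta$. Call a set $U\subseteq\mathbb S$ a *star* if it contains $\theta$ and, together with each $\theta'\ne-\theta$, contains the shorter arc from $\theta$ to $\theta'$. Stars are closed under intersection. For fixed $x$, the tie-breaking order does not depend on the follower. Thus $C(x,\theta)$ is defined by weak and strict homogeneous linear inequalities, and it is a star.

A star is specified by three pieces of data:

- the initial segment of angles in $(0,\pi)$ that it covers clockwise from $\theta$;
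- the corresponding counterclockwise segment;
- whether it contains $-\theta$.

Under inclusion, the stars therefore form a product of three chains, each with a greatest element.

A *filter* is a nonempty family of stars that is closed under finite intersections and under passing to larger stars. Every filter is the product of its three projections. Indeed, take one element from each projection, and for each take a member of the filter having that element as a coordinate. Raise the other two coordinates of each member to their greatest values, and intersect the three resulting stars.

Each projection is upward closed. An upward closed family of initial segments of $(0,\pi)$ is determined by the infimum $c$ of their lengths and by which of the at most two segments of length $c$ it contains. A filter is thus specified by two angles and finitely many bits. After angles are replaced by their cosines, membership of a point in a star, and of a star in a filter, is semialgebraic in these parameters and $\theta$. We may therefore quantify over stars and filters in first-order formulas.

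Call a filter $\mathcal F$ *closed* if $C(x,\theta)\in\mathcal F$ whenever $x$ is safe on some member of $\mathcal F$. This is a first-order property. Let $\mathcal F_\theta$ consist of $\mathbb S$ and all stars that contain the version space of some safe sequence for $\theta$.

The concatenation of two safe sequences is safe, so $\mathcal F_\theta$ is a filter. A safe sequence can be extended by any strategy that is safe on its version space, so $\mathcal F_\theta$ is closed. By induction on length, every closed filter contains the version space of every safe sequence. Hence

$$U\in\mathcal F_\theta\iff U\text{ belongs to every closed filter},$$

and the right side is first-order.

A strategy is the last entry of a safe sequence for $\theta$ exactly when it is safe on some member of $\mathcal F_\theta$. Consequently,

$$\theta\in E\iff\forall\eta>0\ \ \exists U\in\mathcal F_\theta\ \ \exists x:\ x\text{ is safe on }U\text{ and }W(x,\theta)>g(\theta)-\eta.$$

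Restricting every strategy in this argument to be robust at $\theta$ gives a formula for $E^\circ$. ∎

### Proof of Lemma 5

Let $\theta^j=(1,\,-c_j2^{-j},\,-d_j)$ and $K_k=\{-\mathbf 1,\theta^0,\dots,\theta^k\}$. Since $d_j\ge2$, we have $\theta\cdot\mathbf 1<0$ for every $\theta\in K_k$.

Every nonzero $y\in\Gamma$ satisfies

$$\theta^0\cdot My<0\qquad\text{and}\qquad\theta^{j-1}\cdot y>\theta^j\cdot My\quad(j\ge1).\tag{7}$$

To check this, note that $y_1\le y_2$ and $y_2+y_3>0$. In the power case,

$$\theta^0\cdot My=y_1-4y_2-2\lambda y_3,\qquad\theta^{j-1}\cdot y-\theta^j\cdot My=(c_j-c_{j-1})\big(2^{1-j}y_2+\lambda^{1-j}y_3\big).$$

In the logarithmic case,

$$\theta^0\cdot My=y_1-4y_2-y_3,\qquad\theta^{j-1}\cdot y-\theta^j\cdot My=(c_j-c_{j-1})\big(2^{1-j}y_2+y_3\big).$$

Since $c_j$ is strictly increasing, (7) follows.

Fix a mixed strategy $x$. Let $\beta$ be its weight on the bet, and let $\sigma$ be its total weight on the seed and the exits. With $y=S_1(x)\in\Gamma$, we have

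$$Y(x)=\sigma\mathbf 1+My+\beta e_1,\qquad S_2(x)=w,\qquad S_3(x)=-\beta e_1.$$

The vector $Y(x)$ is nonnegative and nonzero, so yielding has negative utility for $-\mathbf 1$. If $\beta>0$, strike 3 has positive utility for this follower, and it strikes.

Now let $\beta=0$. Call $j\in\{0,\dots,k\}$ *exposed* if $y\ne0$ and $\theta^j\cdot My\ge0$. Suppose that some index is exposed, and let $j$ be the least one. By (7), $j\ge1$ and $\theta^{j-1}\cdot y>0$. By minimality, $\theta^{j-1}\cdot Y(x)\le0$. So $\theta^{j-1}$ strikes.

If no index is exposed, then $\theta\cdot Y(x)<0$ for all $\theta\in K_k$, because $\sigma>0$ or $y\ne0$. No member yields. If no member strikes either, then all members wait and $\theta^k\cdot w\le0$. This gives

$$w_1\le c_k2^{-k}w_2+d_kw_3\le3\cdot2^{-k}+d_kw_3.\qquad∎$$
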